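# THE TRAVELING SALESMAN PROBLEM AS A RANKED SHORTEST PATH PROBLEM: DOMINANCE OF THE HELD–KARP BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With optimal vertex penalties, the n-path relaxation of the traveling salesman problem is known to dominate the assignment relaxation. We strengthen this theorem by keeping only *ranked* n-paths, which may return to a vertex only after visiting one with a smaller number. A shortest ranked n-path can be found in $O(n^5)$ operations. For every distance matrix, the resulting bound is at least the value of the n-path linear program with all subtour constraints added, and hence at least the Held–Karp bound. The improvement can be strict. Any relaxation given by a layered network of $N$ states can be strengthened in the same way, at a cost of $O(N^3)$ operations per shortest path.

We also show that such a network, used alone and fixed independently of the distances, needs at least $2^{n/8}$ states for large $n$ if it is always to reach the Held–Karp bound. For nonnegative distances satisfying the triangle inequality, $n^{O(\log n)}$ states suffice to reach half of that bound.

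## INTRODUCTION

Many lower bounds for the traveling salesman problem (TSP) come from optimizing over a family of objects that includes the tours, while vertex penalties discourage the objects that are not tours. Held and Karp [12] used 1-trees and 1-arborescences, for which the best penalties give the value of the subtour linear program. Houck, Picard, Queyranne and Vemuganti [13] used n-paths and proved that their bound is never below the assignment bound. The n-path bound can, however, be far below the Held–Karp bound.

Later work has strengthened it in two ways. The first shrinks the family of paths, through state-space relaxation [8], elimination of short cycles [14] or ng-paths [6]. The number of states in these methods grows exponentially with the amount remembered. The second enlarges the linear program, so that vertex penalties are no longer the only multipliers. Abeledo et al. [1] add cuts, and Godinho, Gouveia and Pesneau [10] couple one n-path subproblem for each vertex.

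Here we give a single family of n-paths, independent of the distances and searchable in polynomial time, for which vertex penalties alone enforce every subtour constraint. The closest work is that of You [19]. Ranked paths are the ng-paths in which vertex $v$ remembers all of $2,\dots,v$. You's Theorem 3 shows that ng-sets with an acyclic "leak digraph", such as these, force every vertex set to be entered, and our Lemma 2 is a case of that result. For symmetric distances, You also obtains the minimum spanning tree bound from ng-sets of logarithmic size fitted to the instance. Our ng-sets have average size about $n/2$, and what we add is that they can nevertheless be handled in polynomial time. The recursion is of the type of Floyd's [9]. The related idea of inserting or removing vertices in a fixed order underlies the multistage insertion and cycle-shrink formulations of the symmetric TSP [3,4,7]. These imply the subtour constraints, but do not prescribe the number of arcs in each path.

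Section 2 gives the algorithms and Section 3 the dominance theorem. Section 4 shows that the new bound can be exact when the elimination of all cycles of at most $n-5$ arcs, together with all subtour constraints, yields zero. Section 5 proves the exponential lower bound for layered networks fixed in advance, and Section 6 shows that it fails if only half of the Held–Karp bound is wanted on metric instances. No computational experiments are reported.

## 2. RANKED N-PATHS AND THEIR COMPUTATION

Take the complete directed graph on $\{1,\dots,n\}$, $n\ge3$, with real distances $d_{ij}$ for $i\ne j$ and $d_{ii}=\infty$. Put $I=\{2,\dots,n\}$ and $m=n-1$. An *n-path* is a sequence $c=(1,i_1,\dots,i_m,1)$ with all $i_t\in I$ and consecutive vertices distinct. Its length is $d_c$, and $a_c\in\mathbb R^I$ lists the number of visits $a_{ci}$ to each $i\in I$. Let $C$ be the set of all n-paths. Let $C_k$ be the set of those with $i_s\ne i_t$ whenever $0<t-s\le k$. Thus $C_1=C$, and $C_2$ consists of the n-paths without oscillations of [13].

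For a family $F\subseteq C$ containing all tours, let $z(F)$ be the value of

$$
\text{LP}(F):\qquad \text{Minimize }\sum_{c\in F}d_cx_c\quad\text{s.t.}\quad\sum_{c\in F}a_cx_c=\mathbf 1,\quad x\ge0 .
$$

This is a lower bound on the optimal tour length $z_{TSP}$, and LP$(C)$ is the program LP1 of [13]. Adding the constraints gives $\sum_c x_c=1$. By duality,

$$
z(F)=\max_{\pi\in\mathbb R^I}\Big[\pi\cdot\mathbf 1+\min_{c\in F}(d_c-\pi\cdot a_c)\Big]. \tag{2.1}
$$

The inner problem asks for a shortest member of $F$ under the distances $d_{ij}-\pi_j$, where $\pi_1=0$.

Call a sequence of vertices *ranked* if between any two equal terms there is a smaller term. An n-path is ranked if $(i_1,\dots,i_m)$ is ranked, and $F^*$ denotes the set of ranked members of $F$. Every tour is ranked.

**Lemma 1.** A nonempty sequence with least term $u$ is ranked if and only if $u$ occurs exactly once and the two parts on either side of it, possibly empty, are ranked.

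**Proof:** Nothing smaller can separate two occurrences of $u$, and every consecutive part of a ranked sequence is ranked. Conversely, two equal terms lie either in the same part or on opposite sides of $u$. In both cases a smaller term separates them. ∎

### State Networks

A *state network* $H$ is a directed graph whose nodes, called states, lie in layers $0,\dots,n$, with every arc going from one layer to the next. Layers $0$ and $n$ consist of single states $s$ and $s'$, both labeled 1. Every other state $q$ has a label $v(q)\in I$. The ends of an arc $(q,q')$ have different labels, and its length is $d_{v(q)v(q')}$.

The labels along an $s$–$s'$ path spell an n-path. We write $C(H)$ for the set of n-paths so obtained, and require that it contain all tours. Several paths of $H$ may spell the same n-path.

The usual recursions are of this form. The family $C$ is given by $O(n^2)$ states, the family $C_k$ by $O(n^{k+1})$ states, and the ng-paths with ng-sets of size at most $k$ by $O(2^kn^2)$ states.

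**Theorem 1.** For arbitrary real distances, a shortest member of $C^*$ can be found in $O(n^5)$ additions and comparisons. If $H$ has $N$ states, a shortest member of $C(H)^*$ can be found in $O(N^3)$ additions and comparisons. For rational data, $z(C^*)$ and $z(C(H)^*)$ can be computed in time polynomial in the size of the data, including $H$.

**Proof:** Let $g(i,j,\ell)$ be the least length of a walk of $\ell$ arcs from $i$ to $j$ whose intermediate vertices form a ranked sequence and all exceed $\max(i,j)$. An empty minimum is $\infty$. Splitting at the least intermediate vertex $u$ and applying Lemma 1 gives

$$
g(i,j,1)=d_{ij},\qquad
g(i,j,\ell)=\min_{\substack{u>\max(i,j)\\ 1\le t<\ell}}\big[g(i,u,t)+g(u,j,\ell-t)\big]\quad(2\le\ell\le n).
$$

There are $O(n^3)$ entries, each taking $O(n^2)$ operations. The required length is $g(1,1,n)$.

For a network $H$, let $G_u(q,q')$ be the least length of a path from $q$ to $q'$, with at least one arc, whose intermediate labels form a ranked sequence in $\{u,\dots,n\}$. Then $G_{n+1}(q,q')$ is the length of the arc $(q,q')$, or $\infty$ if there is none. By Lemma 1, for $u=n,\dots,2$,

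$$
G_u(q,q')=\min\Big\{G_{u+1}(q,q'),\ \min_{q'':\,v(q'')=u}\big[G_{u+1}(q,q'')+G_{u+1}(q'',q')\big]\Big\}.
$$

Each state serves as $q''$ for at most one value of $u$, and $n\le N$. The total work is therefore $O(N^3)$, and the required length is $G_2(s,s')$. In both recursions the path is recovered from the recorded minimizers.

The dual of LP$(F)$ is $\max\{\pi\cdot\mathbf 1:\pi\cdot a_c\le d_c\text{ for all }c\in F\}$. The recursions, applied to the penalized distances, solve its separation problem. The last assertion follows from the polynomial equivalence of separation and optimization [11]. ∎

We next compare these bounds with the classical ones.

## 3. RELATION BETWEEN RANKED N-PATHS AND THE SUBTOUR RELAXATION

The assignment bound $z_{AR}$ is the minimum of $\sum d_{ij}p_{ij}$ over nonnegative arc weights $p$ with inflow and outflow 1 at every vertex. The Held–Karp bound $z_{HK}$ is the same minimum under the additional subtour constraints

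$$
p(\delta^-(S)):=\sum_{i\notin S,\ j\in S}p_{ij}\ \ge\ 1\qquad(\emptyset\ne S\subseteq I). \tag{3.1}
$$

As in [13], a solution $x$ of LP$(F)$ defines arc weights $p_{ij}=\sum_c x_c\,n_c(i,j)$, where $n_c(i,j)$ counts the uses of $(i,j)$ by $c$. These weights have inflow and outflow 1 at every vertex, and $\sum d_{ij}p_{ij}=\sum d_cx_c$. Let $z^+(F)$ be the value of LP$(F)$ when all the constraints (3.1) are imposed on $p$.

A *stay* of $c$ in $S\subseteq I$ is a maximal run of consecutive vertices belonging to $S$. If $e_c(S)$ is the number of stays, then $p(\delta^-(S))=\sum_c x_ce_c(S)$.

**Lemma 2** (cf. [19, Theorem 3]). If $c$ is ranked and $u=\min S$, then $e_c(S)\ge a_{cu}$.

**Proof:** Between two visits to $u$ there is a smaller vertex, which lies outside $S$. So each stay contains $u$ at most once. ∎

**Theorem 2.** For every distance matrix and every family $F\subseteq C$ containing all tours,

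$$
z_{TSP}\ \ge\ z(F^*)\ \ge\ z^+(F)\ \ge\ \max\{z(F),\,z_{HK}\}\ \ge\ z_{AR}.
$$

In particular, for suitable vertex penalties, one $O(n^5)$ shortest path computation gives a lower bound on $z_{TSP}$ that is at least the n-path bound and at least the Held–Karp bound.

**Proof:** Let $x$ be feasible for LP$(F^*)$, let $\emptyset\ne S\subseteq I$, and put $u=\min S$. By Lemma 2,

$$
p(\delta^-(S))=\sum_c x_ce_c(S)\ge\sum_c x_ca_{cu}=1 .
$$

Thus $x$ is feasible for the program defining $z^+(F)$. Any solution of that program is feasible for LP$(F)$, and its arc weights are feasible for the Held–Karp program at the same cost. The first and last inequalities of the theorem are immediate. The final assertion follows from (2.1) and Theorem 1. ∎

Theorem 2 of [13] is the inequality $z(C)\ge z_{AR}$. The theorem above replaces $z_{AR}$ by $z^+(C)$ while keeping the same constraints in the linear program and a polynomial subproblem.

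Call the distances *metric* if they are nonnegative and satisfy the triangle inequality. The ratio $z_{TSP}/z_{HK}$ is at most $3/2$ for symmetric metrics [18], and at most an absolute constant for all metrics [16]. By Theorem 2 the same guarantees hold for $z(C^*)$.

The elimination of short cycles gives no such guarantee, as the familiar example of a remote cluster shows. Let $m\ge2k+2$ and choose $S\subset I$ with $|S|=k+1$. Let $d_{ij}=1$ if exactly one of $i,j$ is in $S$, and $d_{ij}=0$ otherwise. For $X=S$ and for $X=I\setminus S$, fix a cyclic order of $X$. Give weight $1/m$ to each of the $|X|$ n-paths whose intermediate vertices follow this order, one for each starting vertex. This is a solution of LP$(C_k)$, so

$$
z(C_k)\le\frac{2(k+1)}{n-1},\qquad\text{whereas}\qquad z(C^*)=z_{HK}=z_{TSP}=2 .
$$

The following section shows that ranking can do more than enforce (3.1).

## 4. STRICT IMPROVEMENT

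**Theorem 3.**

(i) For every $n\ge6$ there is an asymmetric instance with distances in $\{0,1\}$ for which $z^+(C_{n-5})=0$ and $z(C^*)=z_{TSP}=1$.

(ii) There is a symmetric instance for which $z(C^*)>z_{HK}$.

**Proof:** (i) Write $B$ for the sequence $6,7,\dots,n$. Give length 0 to the arcs of the four n-paths

$$
\begin{aligned}
c_1&=(1,2,3,B,4,2,1), &\qquad c_2&=(1,2,3,B,5,3,1),\\
c_3&=(1,4,5,B,4,2,1), & c_4&=(1,4,5,B,5,3,1),
\end{aligned}
$$

and length 1 to all other arcs. Repeated vertices in these paths are at least $n-4$ arcs apart, so all four belong to $C_{n-5}$.

The pairs $\{c_2,c_3\}$ and $\{c_1,c_4\}$, each with weights $\frac12,\frac12$, give the same weight to each arc in each position. Both paths of the first pair visit $2$, $5$ and every vertex of $B$ exactly once. Both paths of the second pair visit $3$, $4$ and every vertex of $B$ exactly once. Hence either pair is a solution of LP$(C_{n-5})$. Moreover, every nonempty $S\subseteq I$ is entered by both paths of one of the pairs. So the common arc weights satisfy (3.1), and $z^+(C_{n-5})=0$.

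We claim that there is no other n-path of length 0. The zero arcs within $\{2,3,4,5\}$ are $(4,2)$, $(4,5)$, $(2,3)$ and $(5,3)$. They form an acyclic graph, so an n-path of length 0 must enter $B$, and must then traverse all of $B$. The part before the first traversal starts in $\{2,4\}$ and ends in $\{3,5\}$. The part after the last traversal starts in $\{4,5\}$ and ends in $\{2,3\}$. Each part therefore has at least two vertices. Since $2+(n-5)+2=m$, there is just one traversal and each part has exactly two vertices. This leaves only $c_1,\dots,c_4$.

None of these is ranked, because $c_i$ repeats the vertex $i+1$ with only larger vertices in between. Hence $z(C^*)\ge1$. The tour $(1,4,2,3,B,5,1)$ has length 1.

(ii) Let $n=6$. Give length 0 to the three *rungs* $\{1,2\},\{3,4\},\{5,6\}$, length 1 to the edges of the triangles $\{1,3,5\}$ and $\{2,4,6\}$, and length 2 to all other edges. Weights $\frac12$ in each direction on the rungs and $\frac14$ in each direction on the triangle edges show that $z_{HK}\le3$.

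Suppose LP$(C^*)$ has a solution of value at most 3. Its arc weights sum to 6, and by (3.1) each rung carries total weight at most 1. So each rung carries exactly 1, and no edge of length 2 is used. It follows that $S=\{3,4,5,6\}$ has inflow 1. Every n-path enters $S$, so each path of positive weight has exactly one stay in $S$. Each also visits vertex 2 exactly once, since a ranked path visits it at most once and the average is 1.

Up to reversal, such a path is $(1,2,w_1,w_2,w_3,w_4,1)$ with $w_1\in\{4,6\}$ and $w_4\in\{3,5\}$. An odd number of the three steps from $w_1$ to $w_4$ are rungs. If all three were, we would have the sequence $w_1,w_2,w_1,w_2$, which is not ranked. So exactly one is a rung, and every path of positive weight has length 4. This contradicts the assumed value. ∎

The model of [10] is built on the requirement that, for every vertex $u$, the weights of the arcs in their positions be an average of n-paths visiting $u$ exactly once. The zero-cost solution in (i) meets this requirement, so the requirement does not imply our bound. We make no claim of dominance in the other direction.

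## 5. A LOWER BOUND FOR STATE NETWORKS

The recursions of Theorem 1 join two paths, whereas a shortest path computation in a state network extends one path by an arc. We now show that the latter method cannot match Theorem 2 with a small network, whatever its states record. The network is fixed before the distances are given. Networks fitted to the instance, and rules that discard states according to their costs, are not covered.

Throughout this section $H$ has $N$ states and satisfies

$$
z(C(H))\ge z_{HK}\quad\text{for all symmetric distances with values in }\{1,2\}. \tag{5.1}
$$

For each tour we fix one path of $H$ that spells it. If two of these paths share a state, we may *splice* them, following the first up to that state and the second afterwards. The result spells a member of $C(H)$. We write $\chi_A$ for the incidence vector of $A\subseteq I$, and put $r=1+\lfloor\log_2N\rfloor$.

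**Lemma 3.** For every nonempty $S\subseteq I$ there is a vector $\pi^S\in\mathbb R^I$ such that

$$
\pi^S\cdot\mathbf 1=1\qquad\text{and}\qquad\pi^S\cdot a_c\le e_c(S)\quad\text{for all }c\in C(H). \tag{5.2}
$$

**Proof:** Let $d_{ij}=2$ if exactly one of $i,j$ is in $S$, and $d_{ij}=1$ otherwise. Then $d_c=n+2e_c(S)$ and $z_{HK}\ge n+2$. By (5.1), every solution of LP$(C(H))$ has $\sum_c e_c(S)x_c\ge1$. A tour with one stay in $S$ attains equality. Take for $\pi^S$ an optimal dual solution of the problem of minimizing $\sum_c e_c(S)x_c$. ∎

Fix one such vector for each $S$.

**Lemma 4.** As $S$ runs over any chain of nonempty subsets of $I$, the vectors $\pi^S$ span a space of dimension at most $r$.

**Proof:** We may assume that the chain is maximal, say $S_j=\{u_1,\dots,u_j\}$ for $j=1,\dots,m$. For $A\subseteq I\setminus\{u_1\}$, let $T_A$ be the following pyramidal tour. It visits the elements of $A$ in decreasing order of subscript, then $u_1$, and then the remaining elements of $I$ in increasing order of subscript. Let $q(A)$ be its state at $u_1$.

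Suppose $q(A)=q(A')$, and splice $T_A$ with $T_{A'}$ at this state. The resulting n-path $c$ has $a_c=\mathbf 1+\chi_A-\chi_{A'}$. Its subscripts decrease to 1 and then increase, so $e_c(S_j)=1$ for every $j$. By (5.2), $\pi^{S_j}\cdot(\chi_A-\chi_{A'})\le0$. Exchanging $A$ and $A'$ shows that equality holds.

Let $M$ be the matrix with rows $\pi^{S_j}$, and let $\rho$ be its rank. We have shown that $M\chi_A$ is determined by $q(A)$, so it takes at most $N$ values. Among the columns not indexed by $u_1$ there are $\rho-1$ linearly independent ones, and their $2^{\rho-1}$ subset sums are distinct. Hence $2^{\rho-1}\le N$. ∎

Now put $h=\lfloor m/2\rfloor$. For each $h$-element set $A\subseteq I$, choose a tour whose first $h$ intermediate vertices form $A$. Let $\mathcal A$ be a largest family of such sets whose tours share their state in layer $h$. Then

$$
|\mathcal A|\ge\frac1N\binom mh\ge\frac{2^m}{nN}. \tag{5.3}
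$$

For $A,A'\in\mathcal A$, splicing at that state gives an n-path $c$ with $a_c=\mathbf 1+\chi_A-\chi_{A'}$. This path avoids $A'\setminus A$. By (5.2),

$$
\pi^R\cdot(\chi_{A'}-\chi_A)\ge1\qquad\text{whenever }\emptyset\ne R\subseteq A'\setminus A. \tag{5.4}
$$

The family $\mathcal A$ *shatters* a set $U$ if every subset of $U$ has the form $A\cap U$ with $A\in\mathcal A$. We shall use the topological Radon theorem [5]: for every continuous map from a simplex with $D+2$ vertices to $\mathbb R^D$, some two disjoint faces have intersecting images.

**Lemma 5.** The family $\mathcal A$ shatters no set of $2r+2$ elements.

**Proof:** Suppose it shatters such a set $U$, and let $\Delta$ be the simplex with vertex set $U$. Define a continuous map $\varphi:\Delta\to\mathbb R^I$ by sending the barycenter of each face $R$ to $\pi^R$ and extending affinely over the barycentric subdivision.

The simplices of the subdivision correspond to chains of faces. By Lemma 4, $\varphi(\Delta)$ therefore lies in a union of finitely many linear subspaces $E_1,\dots,E_L$, each of dimension at most $r$. Choose a linear map $\Lambda:\mathbb R^I\to\mathbb R^{2r}$ that is injective on every sum $E_i+E_j$. This is possible because each sum has dimension at most $2r$, so that the maps failing on it form a proper algebraic subset. Then $\Lambda$ is injective on $\varphi(\Delta)$.

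Apply the topological Radon theorem to $\Lambda\varphi$. We obtain disjoint nonempty sets $S,S'\subseteq U$ and points $y,y'$ in the corresponding faces with $\varphi(y)=\varphi(y')$. Call this common vector $\pi$. It is a convex combination of vectors $\pi^R$ with $R\subseteq S$, and also of vectors $\pi^R$ with $R\subseteq S'$.

Choose $A,A'\in\mathcal A$ with $A\cap U=S$ and $A'\cap U=S'$. Then $S'\subseteq A'\setminus A$ and $S\subseteq A\setminus A'$. By (5.4), both $\pi\cdot(\chi_{A'}-\chi_A)\ge1$ and $\pi\cdot(\chi_A-\chi_{A'})\ge1$, which is impossible. ∎

**Theorem 4.** For all sufficiently large $n$, every state network satisfying (5.1) has at least $2^{n/8}$ states.

**Proof:** By Sauer's lemma [15], a family of subsets of an $m$-element set that shatters no set of size $b+1$ has at most $\sum_{i\le b}\binom mi$ members. With (5.3) and Lemma 5 this gives

$$
\frac{2^m}{nN}\le\sum_{i=0}^{2r+1}\binom mi .
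$$

Suppose $N<2^{n/8}$. For large $n$ we have $2r+1\le n/4+3\le0.26\,m$. The binary entropy of $0.26$ is less than $0.83$, so the right side is at most $2^{0.83m}$. The left side exceeds $2^{0.87m}$ for large $n$, a contradiction. ∎

The network that remembers all visited vertices has $O(n2^n)$ states and satisfies (5.1). The least size of a network satisfying (5.1) is therefore $2^{\Theta(n)}$.

## 6. HALF OF THE HELD–KARP BOUND WITH FEWER STATES

A much smaller network suffices if we accept the loss of a factor 2. We use a decomposition of intervals known from range queries [2].

Let $J=\lceil\log_2m\rceil$. For each level $j=0,\dots,J$, cut the positions $1,\dots,m$ into consecutive *blocks* of size $2^j$, the last of which may be shorter. Call an interval *special* if it is an initial or a final segment of a block.

Every interval is a union of at most two disjoint special intervals. This is clear for a single position. Otherwise, take the highest level at which its ends lie in different blocks. These two blocks are adjacent, and their common boundary splits the interval as required.

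Let $K$ be the family of n-paths in which, for every special interval, the least vertex in that interval occurs there only once. It contains all tours.

**Theorem 5.** The family $K$ is given by a state network with $n^{O(\log n)}$ states, independent of the distances. For all metric distances, symmetric or not, $z(K)\ge\frac12z_{HK}$.

**Proof:** A state in layer $t$, $1\le t\le m$, consists of its label $i\in I$ and a pair $(\alpha_j,\beta_j)\in I\times I$ for each level $j$. We require $\alpha_j=i$ if $t$ is first in its block of level $j$, and $\beta_j=i$ if it is last.

Join this state to a state $(i',\alpha',\beta')$ of layer $t+1$ if $i'\ne i$ and, for every level $j$ at which $t$ and $t+1$ share a block,

$$
i'\ne\alpha_j,\qquad\alpha'_j=\min(\alpha_j,i'),\qquad i\ne\beta'_j,\qquad\beta_j=\min(i,\beta'_j).
$$

Join $s$ to all states of layer 1, and all states of layer $m$ to $s'$.

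Along an $s$–$s'$ path, the equations force $\alpha_j$ to be the least vertex of the initial segment ending at $t$. Likewise $\beta_j$ is the least vertex of the final segment starting at $t$. The conditions $i'\ne\alpha_j$ and $i\ne\beta_j'$, taken over all $t$, say exactly that no initial or final segment repeats its least vertex. So the network spells $K$, and it has at most $m^{2J+4}+2$ states.

Let $c\in K$, $\emptyset\ne S\subseteq I$ and $u=\min S$. A stay in $S$ consists of at most two special intervals, each containing $u$ at most once. Hence $2e_c(S)\ge a_{cu}$. It follows that if $p$ comes from a solution of LP$(K)$, then $2p$ satisfies (3.1) and has equal inflow and outflow at every vertex.

For metric distances, $z_{HK}$ equals the least cost of nonnegative arc weights with these two properties [17, Chapter 3]. Therefore $z_{HK}\le2z(K)$. ∎

We do not know whether networks of subexponential size, fixed in advance, can guarantee a constant fraction of $z_{HK}$ greater than $\frac12$ on metric instances.

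## REFERENCES

1. H. Abeledo, R. Fukasawa, A. Pessoa and E. Uchoa, "The Time Dependent Traveling Salesman Problem: Polyhedra and Algorithm," Math. Prog. Computation 5, 27–55 (2013).
2. N. Alon and B. Schieber, "Optimal Preprocessing for Answering On-Line Product Queries," Technical Report, Tel Aviv University (1987).
3. T.S. Arthanari, "Symmetric Traveling Salesman Problem and Flows in Hypergraphs: New Algorithmic Possibilities," Atti Accad. Peloritana dei Pericolanti 97, A1 (2019).
4. T.S. Arthanari and M. Usha, "An Alternate Formulation of the Symmetric Traveling Salesman Problem and Its Properties," Discrete Applied Math. 98, 173–190 (2000).
5. E.G. Bajmóczy and I. Bárány, "On a Common Generalization of Borsuk's and Radon's Theorem," Acta Math. Acad. Sci. Hungar. 34, 347–350 (1979).
6. R. Baldacci, A. Mingozzi and R. Roberti, "New Route Relaxation and Pricing Strategies for the Vehicle Routing Problem," Operations Research 59, 1269–1283 (2011).
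7. R. Carr, "Separation Algorithms for Classes of STSP Inequalities Arising from a New STSP Relaxation," Math. of Operations Research 29, 80–91 (2004).
8. N. Christofides, A. Mingozzi and P. Toth, "State-Space Relaxation Procedures for the Computation of Bounds to Routing Problems," Networks 11, 145–164 (1981).
9. R.W. Floyd, "Algorithm 97: Shortest Path," Comm. ACM 5, 345 (1962).
10. M.T. Godinho, L. Gouveia and P. Pesneau, "Natural and Extended Formulations for the Time-Dependent Traveling Salesman Problem," Discrete Applied Math. 164, 138–153 (2014).
11. M. Grötschel, L. Lovász and A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer (1988).
12. M. Held and R.M. Karp, "The Traveling-Salesman Problem and Minimum Spanning Trees," Operations Research 18, 1138–1162 (1970).
13. D.J. Houck, J.-C. Picard, M. Queyranne and R.R. Vemuganti, "The Traveling Salesman Problem as a Constrained Shortest Path Problem: Theory and Computational Experience," Report EP78-R-28, École Polytechnique de Montréal (1978).
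14. S. Irnich and D. Villeneuve, "The Shortest-Path Problem with Resource Constraints and k-Cycle Elimination for k ≥ 3," INFORMS J. Computing 18, 391–406 (2006).
15. N. Sauer, "On the Density of Families of Sets," J. Combinatorial Theory A 13, 145–147 (1972).
16. O. Svensson, J. Tarnawski and L.A. Végh, "A Constant-Factor Approximation Algorithm for the Asymmetric Traveling Salesman Problem," J. ACM 67, Article 37 (2020).
17. V. Traub and J. Vygen, Approximation Algorithms for Traveling Salesman Problems, Cambridge University Press (2025).
18. L.A. Wolsey, "Heuristic Analysis, Linear Programming and Branch and Bound," Math. Prog. Study 13, 121–134 (1980).
19. Z.R. You, "What Should a Column Remember? An Anatomy of the ng-Route Relaxation," arXiv:2612.19839 (2026).
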